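# Dimension-Free Identification of Drift and Diffusion from Five Temporal Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal marginals of a linear stochastic differential equation (SDE) fail to determine its parameters only when they share a generalized rotational symmetry, and almost every SDE breaks all such symmetries. In dimension $d$, however, there are about $d^2/2$ independent rotations, and one that is barely broken is invisible at moderate sample sizes. We ask how strongly the least broken rotation is broken. For populations with increasing covariance, such as those released from a point, we prove a bound that does not depend on the dimension. After an arbitrary system with bounded drift and nondegenerate noise is perturbed by Gaussian matrices of operator norm about $\sigma$, with high probability every rotation is broken by at least $c\sigma^8$. As a consequence, a spectral method recovers the drift and diffusion from five snapshots of $O(d)$ samples each, and it estimates the drift at the same minimax rate as continuously tracked trajectories. The number five is sharp: from a centered Gaussian start, four equally spaced snapshots require at least order $d^2$ samples in every neighborhood of every such system.

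## 1. Introduction

This work measures how much is lost when a high-dimensional linear SDE is observed through population snapshots instead of trajectories. Snapshots are the only option when measurement destroys the individual, as in single-cell sequencing, or when individuals cannot be told apart, as in a tracer plume. Their known weakness is that a population can circulate without changing its distribution (Weinreb et al., 2018).

For linear drift and additive noise, Guan et al. (2026a) traced non-identifiability to generalized rotational symmetries of the marginals. They also proved that the covariance curve of almost every such SDE has no exact symmetry. This leaves room for approximate symmetries. In high dimension, a typical system might nearly preserve one of its many possible rotations, and snapshots would then be far less informative than trajectories. We therefore ask:

*How far is a typical linear SDE from having a rotational symmetry, and does this distance vanish as the dimension grows?*

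### 1.1 Our Contributions

We study populations whose covariance increases in time. This includes the point source, which is invariant under every rotation, so that all symmetry breaking has to come from the dynamics.

1. In Section 3, we define the *symmetry gap* of a linear SDE. Theorem 3 shows that a small random perturbation of any admissible system has a gap bounded below independently of $d$, except with probability exponentially small in $d$.
2. In Section 4, we turn the gap into an estimator.
   - (a) It uses five sample covariances and solves one eigenvector problem. It needs no initialization and no knowledge of the diffusion.
   - (b) With $M$ samples per snapshot, its error is $O(\sqrt{d/M})$ in normalized Frobenius norm. An extra factor $\log d$ gives an operator norm bound, and hence recovery of strong causal edges.
3. In Section 5, we compare observation schemes by their local minimax risk for the loss $d^{-1}\|\hat A-A\|_F^2$. Around a typical system with a centered Gaussian start, the risks are as follows, up to constants independent of $d$ and $M$.

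| Observations | Risk |
|---|---|
| $M$ continuously tracked trajectories | $\min\{1,d/M\}$ |
| five snapshots of $M$ samples | $\min\{1,d/M\}$ |
| four snapshots of $M$ samples | at least $\min\{1,d^2/M\}$ |

## 2. Background and Related Work

We first fix the model, and then review the work on which we build.

### 2.1 Linear Additive Noise SDEs

Let $d\ge2$ and consider
$$\mathrm dX_t=AX_t\,\mathrm dt+G\,\mathrm dW_t,\qquad X_0\sim p_0,\qquad H=GG^\top .$$
The parameter $\theta=(A,H)$ lies in $\mathbb V=\mathbb R^{d\times d}\times\mathrm{Sym}_d$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, with $\|\theta\|=\max\{\|A\|,\|H\|\}$ and $\|\theta\|_F^2=\|A\|_F^2+\|H\|_F^2$. The closed operator norm ball is $\mathbb B(\theta,\rho)$. Snapshots are equally spaced, and their spacing is our unit of time.

Set $L_AS=AS+SA^\top$ and $\Psi_A=\int_0^1e^{sL_A}\mathrm ds$. The covariance $\Sigma_t$ of $X_t$ solves $\dot\Sigma_t=L_A\Sigma_t+H$, so $\dot\Sigma_t=e^{tA}\dot\Sigma_0e^{tA^\top}$. With $F=e^A$, the increments $E_j=\Sigma_{j+1}-\Sigma_j$ therefore satisfy
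$$E_0=\Psi_A(L_A\Sigma_0+H),\qquad E_{j+1}=FE_jF^\top .\tag{1}$$

### 2.2 Identifiability from Temporal Marginals

Guan et al. (2026a) call $e^{sB}$ a $\Sigma$-generalized rotation if $B\Sigma+\Sigma B^\top=0$. Their generic identifiability theorem starts from the residual equation $L_{\bar A}\Sigma_t+\bar H=0$, which holds for the difference $(\bar A,\bar H)$ of two systems with the same covariance curve. They eliminate $\bar H$ by differencing, as we do. They then show that $d(d+1)/2$ covariance differences generically span $\mathrm{Sym}_d$. That argument rests on the nonvanishing of an analytic determinant, so it gives no stability bound.

Qualitative uniqueness is also known for gradient drifts (Guan et al., 2026b) and for nonlinear SDEs with generic initial densities (Yu and Li, 2026). Aalto and Gonçalves (2019) propose methods for fitting linear dynamics to snapshots. The closest quantitative work is by Nguyen and Malysheva (2026). With known diffusion, they identify invisible linear circulations with matrices that commute with the whitened precision matrices. They bound the estimation error in terms of a smallest singular value or an assumed information scale. Our main theorem proves a dimension-free lower bound on a quantity of this kind, with unknown diffusion. We know of no earlier bound of that type.

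### 2.3 Quantum Expanders and Smoothed Analysis

Informally, a tuple of matrices is a quantum expander if only near-scalar matrices nearly commute with all of its members. Independent random matrices have this property (Hastings, 2007; Lancien and Youssef, 2023). The passage from projections to general matrices by a Cheeger inequality goes back to Hastings (2007). Franks and Moitra (2020) used such an argument to analyze a covariance estimator.

We interpret "typical" in the sense of smoothed analysis (Spielman and Teng, 2004), as a small random perturbation of an arbitrary instance. The expansion theorems above do not cover our setting. Our two matrices are nonlinear functions of the same perturbation, and they always have the same spectrum.

## 3. Distance from Rotational Symmetry

In this section, we define the symmetry gap and prove that it is typically of constant order.

### 3.1 The Symmetry Gap

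**Definition 1 (Expanding system).** Fix $\kappa\in(0,1)$ and an initial covariance with $\|\Sigma_0\|\le1/\kappa$. We let $\Theta$ be the set of $(A,H)$ such that
$$\|A\|\le\tfrac14,\qquad \kappa I\preceq H\preceq\kappa^{-1}I,\qquad \dot\Sigma_0=L_A\Sigma_0+H\succeq\kappa I .$$
We put $\rho_0=\kappa^2/6$ and $\Theta^+=\bigcup_{\theta\in\Theta}\mathbb B(\theta,\rho_0)$.

The bound on $A$ says that snapshots are taken often enough to prevent aliasing. The last condition is automatic for a point source. More generally, $\dot\Sigma_0\succeq H/2$ whenever $\|\Sigma_0\|\le\lambda_{\min}(H)$. The drift need not be stable, sparse or diagonalizable.

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between lines. A hypothesis such as $\sigma\le c$ means that $\sigma$ is small enough in terms of $\kappa$. On $\Theta^+$ we have $\|A\|\le1/2$ and $H,\dot\Sigma_0\succeq\kappa I/2$, so $E_0,\dots,E_3$ have spectra in $[c,C]$. Whitening by $E_1$ gives the matrices
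$$Y=E_1^{-1/2}FE_1^{1/2},\qquad T_1=Y^\top Y=E_1^{1/2}E_0^{-1}E_1^{1/2},\qquad T_2=YY^\top=E_1^{-1/2}E_2E_1^{-1/2}.\tag{2}$$

**Definition 2 (Symmetry gap).** For $\theta\in\Theta^+$, let
$$\gamma(\theta)=\min\Big\{\big(\|[Z,T_1]\|_F^2+\|[Z,T_2]\|_F^2\big)^{1/2}:\ Z\in\mathbb R^{d\times d},\ \operatorname{tr}Z=0,\ \|Z\|_F=1\Big\}.$$

Note that $\gamma\le C$. A matrix $B$ generates an $E_1$-generalized rotation exactly when $Z=E_1^{-1/2}BE_1^{1/2}$ is skew-symmetric. In that case
$$L_BE_0=E_1^{1/2}[Z,T_1^{-1}]E_1^{1/2},\qquad L_BE_2=E_1^{1/2}[Z,T_2]E_1^{1/2}.$$
Since $[Z,T_1]=-T_1[Z,T_1^{-1}]T_1$, every rotation that fixes $E_1$ moves $E_0$ or $E_2$ at speed at least $c\gamma\|B\|_F$.

The gap also controls the residual equation of Section 2.2:
$$\max_{0\le j\le3}\|L_{\bar A}\Sigma_j+\bar H\|_F\ \ge\ c\,\gamma(\theta)\,\|(\bar A,\bar H)\|_F\qquad\text{for all }(\bar A,\bar H)\in\mathbb V.\tag{3}$$
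Indeed, if the left side equals $\xi$, then $\|L_{\bar A}E_j\|_F\le2\xi$ for $j\le2$. The case $j=1$ bounds the symmetric part of $E_1^{-1/2}\bar AE_1^{1/2}$ by $C\xi$. The cases $j=0,2$ then bound its skew part by $C\xi/\gamma$. Finally, $\|\bar H\|_F\le\xi+C\|\bar A\|_F$.

### 3.2 A Dimension-Free Lower Bound

A *normalized Gaussian* in $\mathbb V$, or in a subspace of $\mathbb R^{d\times d}$, is $d^{-1/2}$ times a standard Gaussian vector for the Frobenius inner product. In $\mathbb V$ and in the spaces of general, symmetric and skew-symmetric matrices, it has operator norm at most $C$ with probability at least $1-Ce^{-d}$ (Vershynin, 2012).

**Theorem 3 (Dimension-free symmetry gap).** *Let $\theta_0=(A_0,H_0)\in\Theta$ be arbitrary and $0<\sigma\le c$. Let $\theta=\theta_0+\sigma g$, where $g$ is a normalized Gaussian in $\mathbb V$. With probability at least $1-Ce^{-cd}$, we have $\theta\in\mathbb B(\theta_0,\rho_0/2)$ and*
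$$\gamma(\theta)\ge c\,\sigma^8 .$$
*If $\|A_0\|\le c$, the same holds when only the drift is perturbed.*

The proof uses the perturbation at two scales. At scale $\sigma$ it spreads out the eigenvalues of $T_1$ and $T_2$, so that few projections nearly commute with either one. At scale $\sigma^2$ it rotates $T_2$ while holding $T_1$ fixed, which moves these two small families of projections apart.

**Proof.** We may assume $d\ge C$. We use Lemmas 7–12 from the appendices. Put $\delta=1/320$, and call a symmetric matrix *$\tau$-spread* if every closed interval of length $2\tau$ contains at most $\delta d$ of its eigenvalues. By Weyl's inequality, a symmetric matrix within operator distance $\tau$ of a $2\tau$-spread matrix is $\tau$-spread.

*Step 1: Splitting the noise.* At each point of $\Theta^+$, Lemma 8 gives a linear right inverse $J$ of the differential $\mathrm DY$, bounded in Frobenius norm. For symmetric $\Gamma$ and skew-symmetric $\Omega$, define $J_1\Gamma=J(\tfrac12Y^{-\top}\Gamma)$ and $J_2\Omega=J(\Omega Y)$. Differentiating (2) gives
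$$\mathrm DT_1[J_1\Gamma]=\Gamma,\qquad \mathrm DT_1[J_2\Omega]=0,\qquad \mathrm DT_2[J_2\Omega]=[\Omega,T_2].\tag{4}$$
Let $K=K(\kappa)\ge1$ bound the norms of $J_1$ and $J_2$. For either $i$, a normalized Gaussian in $\mathbb V$ can be realized as
$$K^{-1}J_iw+g^\perp .\tag{5}$$
Here $w$ is a normalized Gaussian in the domain of $J_i$, and $g^\perp$ is an independent centered Gaussian with covariance $d^{-1}(\mathrm{id}-K^{-2}J_iJ_i^*)\succeq0$. If only the drift is perturbed, we replace $\mathbb V$ by $\mathbb R^{d\times d}\times\{0\}$ and use the second part of Lemma 8. The rest of the proof is unchanged.

*Step 2: The eigenvalues are spread out.* Realize $g$ by (5) at $\theta_0$, with $i=1$ and $w=\Gamma$. When $\|g\|\le C$, we have $\theta\in\mathbb B(\theta_0,\rho_0/2)$. Taylor's formula and Lemma 7 give
$$T_1(\theta)=S+\frac\sigma K\Gamma+O(\sigma^2),\qquad S=T_1(\theta_0)+\sigma\,\mathrm DT_1(\theta_0)[g^\perp],$$
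with the remainder measured in operator norm. Since $S$ is independent of $\Gamma$, Lemma 9 shows that $S+\sigma\Gamma/K$ is $c\sigma$-spread with probability at least $1-Ce^{-cd}$. For small $\sigma$, the remainder is negligible on this scale. Moreover, $T_1$ and $T_2$ have the same eigenvalues. Hence there is $c_1=c_1(\kappa)>0$ such that, with probability at least $1-Ce^{-cd}$,
$$T_1(\theta)\text{ and }T_2(\theta)\text{ are }2\tau\text{-spread},\qquad\tau=c_1\sigma.\tag{6}$$

*Step 3: Extracting an independent rotation.* Statement (6) concerns only the law of $\theta$, so we may now realize $\theta$ differently. Put $\eta=\tau^2$ and write
$$\theta=\theta'+\eta g'',\qquad\theta'=\theta_0+\sqrt{\sigma^2-\eta^2}\,g',$$
with independent normalized Gaussians $g',g''$. Condition on $g'$, assuming $\|g'\|\le C$. Realize $g''$ by (5) at $\theta'$, with $i=2$ and $w=\Omega$. The symmetric matrices
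$$S_j=T_j(\theta')+\eta\,\mathrm DT_j(\theta')[g^\perp],\qquad j=1,2,$$
are independent of $\Omega$. When $\|g''\|,\|\Omega\|\le C$, Taylor's formula and (4) yield
$$T_1(\theta)=S_1+O(\eta^2),\qquad T_2(\theta)=S_2+\frac\eta K[\Omega,T_2(\theta')]+O(\eta^2).$$
Since $T_2(\theta)-T_2(\theta')=O(\eta)$, the second identity implies $S_2-T_2(\theta')=O(\eta)$. With the orthogonal matrix $U=e^{\eta\Omega/K}$, we obtain
$$T_1(\theta)=S_1+O(\eta^2),\qquad T_2(\theta)=US_2U^\top+O(\eta^2).\tag{7}$$
If (6) also holds, then $S_1$ and $S_2$ are $\tau$-spread, because $C\eta^2\le\tau$.

*Step 4: No projection nearly commutes with both matrices.* Condition also on $g^\perp$, and suppose that $S_1$ and $S_2$ are $\tau$-spread. The law of $\Omega$ is unaffected. Put $\varepsilon=\tau^{5/2}$. For $1\le r\le d/2$, let $\mathcal N_{j,r}$ be the net that Lemma 10 provides for $S_j$.

Suppose that $\|\Omega\|\le C$, that (7) holds, and that some orthogonal projection $P$ of rank $r$ on $\mathbb C^d$ satisfies $\|[P,T_j(\theta)]\|_F\le\eta^2\sqrt r$ for both $j$. Then $\|[P,S_1]\|_F$ and $\|[U^\top PU,S_2]\|_F$ are at most $C\eta^2\sqrt r\le\varepsilon\tau\sqrt r$. So there are $P_j\in\mathcal N_{j,r}$ with
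$$\|U^\top P_1U-P_2\|_F\le16\varepsilon\sqrt r.$$
Now $U^\top P_1U=P_1+\frac\eta K[P_1,\Omega]$ up to a remainder of Frobenius norm at most $C\eta^2\sqrt r\le\varepsilon\sqrt r$. Therefore
$$\Big\|\frac K\eta(P_1-P_2)+[P_1,\Omega]\Big\|_F\le17K\tau^{1/2}\sqrt r .\tag{8}$$
By Lemmas 10 and 11, the probability that (8) holds for some $r$ and some pair of net points is at most
$$\sum_{r\ge1}\Big[d^2\,(3\tau^{-5/2})^{4\delta d}\,(340K\tau^{1/2})^{d/8}\Big]^r\le\sum_{r\ge1}(C\tau^{1/32})^{dr}\le e^{-d}$$
for small $\sigma$. Here we used $\frac1{16}-10\delta=\frac1{32}$.

*Step 5: From projections to all matrices.* Adding the exceptional probabilities, we find that with probability at least $1-Ce^{-cd}$,
$$\|[P,T_1(\theta)]\|_F^2+\|[P,T_2(\theta)]\|_F^2\ge\eta^4\operatorname{rank}P$$
for every complex orthogonal projection of rank at most $d/2$. Lemma 12 gives $\gamma(\theta)\ge c\eta^4\ge c\sigma^8$. ∎

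The perturbation cannot be omitted. If $A$ is symmetric and $H$ and $\Sigma_0$ are scalar, then $T_1=T_2$ and $\gamma=0$. Theorem 6(d) shows that estimation near such systems is hard for every method.

## 4. Our Parameter Estimation Method

In this section, we reduce estimation to finding one rotation. Shifting the indices in (2) by one, define
$$T_1'=E_2^{1/2}E_1^{-1}E_2^{1/2},\qquad T_2'=E_2^{-1/2}E_3E_2^{-1/2},\qquad Q=E_2^{-1/2}FE_1^{1/2}.$$
By (1), $Q$ is orthogonal and
$$QT_j=T_j'Q,\qquad j=1,2.\tag{9}$$
These equations are linear in $Q$, and five covariances determine their coefficients. We solve them as an eigenvector problem, as Maehara and Murota (2011) do for approximate commutation equations.

**Algorithm 1 (Estimation from five snapshots).** The input consists of symmetric estimates $\hat\Sigma_0,\dots,\hat\Sigma_4$.

1. Form $\hat E_j=\hat\Sigma_{j+1}-\hat\Sigma_j$ and the corresponding $\hat T_j,\hat T_j'$. Return $0$ if some $\hat E_j$ is not positive definite.
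2. Let $\hat Q$ minimize $\sum_{j=1}^2\|Z\hat T_j-\hat T_j'Z\|_F^2$ over real $Z$ with $\|Z\|_F^2=d$.
3. Set $\tilde F=\hat E_2^{1/2}\hat Q\hat E_1^{-1/2}$, choosing the sign of $\hat Q$ so that $\operatorname{tr}\tilde F\ge0$.
4. Obtain $\hat F-I$ from $\tilde F-I$ by capping its singular values at $2/3$.
5. Return $\hat A=\log\hat F$ and $\hat H=\Psi_{\hat A}^{-1}\hat E_0-L_{\hat A}\hat\Sigma_0$.

**Theorem 4 (Stable recovery).** *Let $\theta\in\Theta^+$ have gap $\gamma>0$, and let $\varepsilon=\max_j\|\hat\Sigma_j-\Sigma_j\|$. The output $\hat\theta=(\hat A,\hat H)$ satisfies:*

- *(a) If $\varepsilon\le c\gamma$, then $d^{-1/2}\|\hat\theta-\theta\|_F\le C\varepsilon/\gamma$.*
- *(b) If $\varepsilon\le c\gamma^2/\log d$, then $\|\hat\theta-\theta\|\le C\varepsilon\gamma^{-2}\log d$.*

**Proof.** The operators $\mathcal S_jZ=ZT_j-T_j'Z$ are self-adjoint for the Frobenius inner product. Put $\mathcal S=(\mathcal S_1,\mathcal S_2)$ and $\mathcal L=\mathcal S_1^2+\mathcal S_2^2$, and let hats denote their estimated versions. By (9), $\mathcal S_j(QZ)=Q[Z,T_j]$. Thus $\mathcal LQ=0$, and $\mathcal L\succeq\gamma^2$ on $Q^\perp$. By Lemma 7, $\hat{\mathcal S}_j-\mathcal S_j$ and $\hat{\mathcal L}-\mathcal L$ have norm at most $C\varepsilon$ with respect to either matrix norm.

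Write $\hat Q=aQ+V$ with $V\perp Q$. Minimality of $\hat Q$ gives
$$\gamma\|V\|_F\le\|\mathcal S\hat Q\|_F\le\|\hat{\mathcal S}Q\|_F+C\varepsilon\sqrt d\le C\varepsilon\sqrt d .$$
Also $0\le1-|a|\le1-a^2=\|V\|_F^2/d\le\|V\|_F/\sqrt d$. Hence $\tilde F$ is within Frobenius distance $C\varepsilon\sqrt d/\gamma$ of $\operatorname{sgn}(a)F$. Since $\|F-I\|\le\sqrt e-1<2/3$, we have $\operatorname{tr}F\ge d/3$. For $\varepsilon\le c\gamma$, step 3 therefore selects $a>0$.

Step 4 returns a nearest point of $\{Z:\|Z-I\|\le2/3\}$ in both norms. This set contains $F$, so the step at most doubles the error. Step 5 inverts (1) and is Lipschitz in both norms by Lemma 7, because $\|\hat A\|\le\log3<2$. This proves (a).

For (b), it remains to bound $\|V\|$, since $\|\hat Q-Q\|\le2\|V\|$. With $\xi\sim\mathcal N(0,2t)$,
$$e^{-t\mathcal S_j^2}Z=\mathbb E\big[e^{-i\xi T_j'}Ze^{i\xi T_j}\big].$$
So $e^{-t\mathcal S_j^2}$ is a contraction for the operator norm. By the Lie product formula, so is $e^{-t\mathcal L}$. For $Z\perp Q$ it follows that
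$$\|e^{-t\mathcal L}Z\|\le\min\{1,\sqrt d\,e^{-\gamma^2t}\}\,\|Z\| .$$
Applying this to $V=\int_0^\infty e^{-t\mathcal L}\mathcal LV\,\mathrm dt$ gives $\|V\|\le C\gamma^{-2}(\log d)\|\mathcal LV\|$.

Finally, $\hat{\mathcal L}\hat Q=\lambda\hat Q$ with $0\le\lambda\le\|\hat{\mathcal S}Q\|_F^2/d\le C\varepsilon^2$. Hence
$$\|\mathcal LV\|=\|\lambda\hat Q+(\mathcal L-\hat{\mathcal L})\hat Q\|\le C\varepsilon(1+\|V\|).$$
Under the hypothesis of (b), the term in $\|V\|$ can be absorbed, leaving $\|V\|\le C\varepsilon\gamma^{-2}\log d$. ∎

Suppose now that $X_0-\mathbb EX_0$ has sub-Gaussian norm at most $C$. The same then holds for $X_t-\mathbb EX_t$ when $t\le4$. Take $M$ independent samples per snapshot and use their sample covariances. The standard covariance bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40) gives, with probability at least $1-Ce^{-u}$,
$$\varepsilon\le C\Big(\sqrt{\tfrac{d+u}{M}}+\tfrac{d+u}{M}\Big).\tag{10}$$
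For the system of Theorem 3 and any small target $\alpha$, it follows that $M\ge C\sigma^{-16}d/\alpha^2$ samples give $d^{-1/2}\|\hat\theta-\theta\|_F\le\alpha$ with probability at least $1-Ce^{-cd}$.

**Remark 5 (Causal structure).** An edge $i\to j$ is present when $A_{ji}\ne0$, and an off-diagonal entry $H_{ij}\ne0$ certifies a latent confounder (Guan et al., 2026a, Section 4). Suppose that the nonzero entries of $\theta_0$ have magnitude at least $\beta$, where $C\sigma\sqrt{(\log d)/d}\le\beta\le1$. With probability at least $1-1/d$, all entries of $\sigma g$ are smaller than $\beta/4$. By Theorem 4(b), thresholding $\hat\theta$ at $\beta/2$ recovers the signed supports of $A_0$ and $H_0$ with probability at least $1-C/d$, once $M\ge C\sigma^{-32}\beta^{-2}d\log^2d$.

## 5. Comparing Snapshots with Trajectories

In this section, we show that both the rate and the number of snapshots are optimal. Let $p_0=\mathcal N(0,\Sigma_0)$, where $\Sigma_0=0$ is allowed. For a center $\theta_*=(A_*,H_*)$ and a radius $\rho$, define
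$$\mathcal R=\inf_{\hat A}\ \sup_{\theta\in\mathbb B(\theta_*,\rho)}\ \mathbb E_\theta\big[d^{-1}\|\hat A-A\|_F^2\big].$$
We write $\mathcal R_N$ when the data are $M$ independent samples at each of the times $0,\dots,N-1$, with all snapshots independent. We write $\mathcal R_{\rm paths}$ when they are $M$ independent trajectories observed on all of $[0,4]$.

**Theorem 6 (Five snapshots are necessary and sufficient).** *Let $\theta_0\in\Theta$, $\theta_*\in\mathbb B(\theta_0,\rho_0/2)$, $0<\rho\le\rho_0/2$ and $d\ge C$. Write $\gamma_*=\gamma(\theta_*)$.*

- *(a) If $\rho\le c\gamma_*$, then $\mathcal R_5$ and $\mathcal R_{\rm paths}$ are at most $C\min\{\rho^2,\ d/(\gamma_*^2M)\}$.*
- *(b) $\mathcal R_5$ and $\mathcal R_{\rm paths}$ are at least $c\min\{\rho^2,\ d/M\}$.*
- *(c) $\mathcal R_4\ge c\min\{\rho^2,\ d^2/M\}$.*
- *(d) If $A_*\dot\Sigma_0$ is symmetric at $\theta_*$, then $\mathcal R_N\ge c_N\min\{\rho^2,\ d^2/M\}$ for every $N$, where $c_N>0$ depends only on $\kappa$ and $N$.*

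Drawing $\theta_*$ as in Theorem 3 and taking $\rho=c\sigma^8$ gives the table in Section 1.1. All three of its rows refer to the same ball of parameters.

**Proof.** *(a)* By Lemma 7, $\gamma$ is $C$-Lipschitz in operator norm, so $\gamma\ge\gamma_*/2$ on the ball. The constant estimator $A_*$ has risk at most $\rho^2$, which settles the case $M<d$.

For $M\ge d$, project the output of Algorithm 1 onto $\{A:\|A-A_*\|\le\rho\}$ in Frobenius norm. Its normalized error is at most $C\varepsilon/\gamma_*$. This follows from Theorem 4(a) when $\varepsilon\le c\gamma_*$, and from the trivial bound $2\rho$ otherwise. By (10), $\mathbb E\varepsilon^2\le Cd/M$. Independence between snapshots was not used, so the bound also holds for trajectories.

For the lower bounds we use two standard facts (see Tsybakov, 2009, Chapter 2).

- *Fano's inequality.* Suppose that $m\ge16$ parameters in the ball have drifts at pairwise Frobenius distance at least $2s\sqrt d$, and that their data laws have Kullback–Leibler (KL) divergence at most $\frac14\log m$ from a common law. Then $\mathcal R\ge s^2/2$.
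- *Packing.* Any set containing at least half of $\{\pm1\}^n$ contains at least $\frac12e^{n/8}$ points at pairwise Hamming distance at least $n/4$. This follows from greedy selection and Hoeffding's inequality.

*(b)* At least half of all $d\times d$ sign matrices $\Xi$ satisfy $\|\Xi\|\le C\sqrt d$. Take a packing of them and set $\theta_\Xi=(A_*+t\Xi/\sqrt d,\,H_*)$. These parameters lie in the ball if $t\le c\rho$. Their drifts are $t\sqrt d$-separated, and $\log m\ge cd^2$. By Girsanov's formula, the divergence from $\theta_*$ for $M$ trajectories is
$$\frac M2\int_0^4\mathbb E_{\theta_\Xi}\big|H_*^{-1/2}(t\Xi/\sqrt d)X_s\big|^2\,\mathrm ds\le CMt^2d .$$
Fano's inequality with $t^2=c\min\{\rho^2,d/M\}$ bounds $\mathcal R_{\rm paths}$. Five snapshots can be extracted from $5M$ trajectories, so the bound also holds for $\mathcal R_5$.

*(c)* Let $F$ and $E_j$ refer to $\theta_*$, and put $B_j=E_0^{-1/2}E_jE_0^{-1/2}$. Thus $B_0=I$. Group the ordered eigenvalues of $B_1$ into $\lfloor d/2\rfloor$ consecutive pairs. The differences within pairs sum to at most $C$, so $n=\lfloor d/4\rfloor$ of them are at most $C/d$.

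For $\omega\in\{\pm1\}^n$, let $R_\omega$ rotate the eigenplane of the $i$th such pair by the angle $\omega_it$, and fix the remaining eigenvectors. Then
$$\|R_\omega B_jR_\omega^\top-B_j\|_F^2\le Cn\,t^2/d^2\le Ct^2/d,\qquad j=0,1.\tag{11}$$
Define
$$F_\omega=FE_0^{1/2}R_\omega E_0^{-1/2},\qquad A_\omega=\log F_\omega,\qquad H_\omega=\Psi_{A_\omega}^{-1}E_0-L_{A_\omega}\Sigma_0 .$$
By Lemma 7, $(A_\omega,H_\omega)$ lies in the ball if $t\le c\rho$. On a packing of $\{\pm1\}^n$ we have $\log m\ge cd$ and
$$\|A_\omega-A_{\omega'}\|_F\ge c\|F_\omega-F_{\omega'}\|_F\ge c\|R_\omega-R_{\omega'}\|_F\ge ct\sqrt d .$$

By (1), the increments of the new system satisfy $E_0^\omega=E_0$ and
$$E_{j+1}^\omega-E_{j+1}=F_\omega(E_j^\omega-E_j)F_\omega^\top+FE_0^{1/2}(R_\omega B_jR_\omega^\top-B_j)E_0^{1/2}F^\top .\tag{12}$$
The first four covariances involve only $E_0,E_1,E_2$. So (11) and (12) give $\|\Sigma_j^\omega-\Sigma_j\|_F^2\le Ct^2/d$ for $j\le3$.

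The marginals agree at time $0$. At later snapshots they are centered Gaussians whose covariances have spectra in $[c,C]$. For such laws, the KL divergence is at most $C$ times the squared Frobenius distance of the covariances. The total divergence from $\theta_*$ is therefore at most $CMt^2/d$. Fano's inequality with $t^2=c\min\{\rho^2,d^2/M\}$ proves (c).

*(d)* If $A_*\dot\Sigma_0=\dot\Sigma_0A_*^\top$, then $FE_0=E_0F^\top$. Hence $E_0^{-1/2}FE_0^{1/2}$ is symmetric and $B_j=B_1^{\,j}$. So (11) holds for every $j\le N$, with a constant depending on $N$. The proof of (c) then applies to all $N$ snapshots. ∎

The proof explains the threshold. Differencing to remove the diffusion uses one snapshot, and whitening uses two more. Each further snapshot supplies one symmetric matrix against which the hidden rotation can be tested. A single bounded symmetric matrix always has eigenvalues within $O(1/d)$ of each other, so it is nearly invariant under some rotation. Two matrices can form an expander.

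## 6. Discussion

We have shown that an expanding linear SDE is typically at a constant distance from rotational symmetry, regardless of its dimension. Five snapshots then determine its drift as accurately as tracked trajectories, up to a factor independent of the dimension and the sample size. Removing one snapshot can raise the required sample size by a factor of order $d$.

The hard centers in Theorem 6(d) include gradient flows with isotropic noise started from a point. Near them, no fixed number of snapshots recovers an unrestricted drift uniformly from $o(d^2)$ samples. Circulation causes the classical examples of non-identifiability, but a generic amount of it makes the high-dimensional problem well conditioned.

### 6.1 Limitations and Future Work

First, we assume that the covariance increases. A decreasing covariance, $\dot\Sigma_0\preceq-\kappa I$, is handled identically by whitening with $-E_j$. We have not proved a gap when $\dot\Sigma_0$ is indefinite. The relevant symmetry group is then noncompact, and the Cheeger argument does not apply.

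Second, the exponent in $\sigma^8$ is not optimized, and our constants do not give practical sample sizes. The perturbation is also dense. Which sparse graphs have a dimension-free gap when only their edge weights are perturbed remains open.

Finally, the lower bounds concern equally spaced snapshots and centered Gaussian initial laws. Higher cumulants of other initial laws carry additional information, and may allow fewer snapshots.

## Appendix A. Matrix Calculus

**Lemma 7.** *Consider the following maps:*

- *$A\mapsto e^A$ and $(A,S)\mapsto\Psi_A^{\pm1}S$, for $\|A\|\le2$ and $\|S\|\le C$;*
- *$F\mapsto\log F$, for $\|F-I\|\le2/3$;*
- *$S\mapsto S^{-1}$ and $S\mapsto S^{\pm1/2}$, for symmetric $S$ with spectrum in $[c,C]$.*

*Let $f$ be a fixed composition of these maps with sums, products and transposes of bounded matrices. Then*
$$\|\mathrm Df[h]\|\le C\|h\|,\qquad\|\mathrm Df[h]\|_F\le C\|h\|_F,\qquad\|\mathrm D^2f[h,h]\|\le C\|h\|^2 .$$

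**Proof.** A monomial of degree $k$ in matrices of operator norm at most $R$ satisfies the first two bounds with constant $kR^{k-1}$, and the third with constant $k^2R^{k-2}$. Each listed map is a power series evaluated uniformly inside its disc of convergence. For $\Psi_A^{-1}$, use $z/(e^z-1)$, which has radius $2\pi>4$, at $z=L_A$, and note that $L_A^kS$ is a sum of $2^k$ monomials. For powers of $S$, expand in $I-S/C$. Termwise differentiation and the chain rule finish the proof. ∎

**Lemma 8.** *At every $\theta\in\Theta^+$ there is a linear map $J:\mathbb R^{d\times d}\to\mathbb V$ with $\mathrm DY[JZ]=Z$ and $\|JZ\|_F\le C\|Z\|_F$. If $\|A\|\le c$, then $J$ can be chosen with zero diffusion component.*

**Proof.** Set $h_A=\mathrm D\log(F)[E_1^{1/2}ZE_1^{-1/2}]$. By (1), $\partial_HE_1[S]=F(\Psi_AS)F^\top$, which is an automorphism of $\mathrm{Sym}_d$ with bounded inverse. Let
$$h_H=-(\partial_HE_1)^{-1}\partial_AE_1[h_A],\qquad JZ=(h_A,h_H).$$
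Then $\mathrm DE_1[JZ]=0$, so $\mathrm DY[JZ]=E_1^{-1/2}\,\mathrm DF[h_A]\,E_1^{1/2}=Z$. Lemma 7 gives the norm bound.

For the second claim, differentiate in $A$ alone:
$$\partial_AY[h]=E_1^{-1/2}\,\mathrm DF[h]\,E_1^{1/2}+\big[\,Y-I,\ E_1^{-1/2}\,\partial_A(E_1^{1/2})[h]\,\big].$$
In Frobenius norm, the first term is at least $c\|h\|_F$ and the second is at most $C\|A\|\|h\|_F$. So $\partial_AY$ has a bounded inverse when $\|A\|$ is small. ∎

## Appendix B. Additional Proofs

Here $\delta=1/320$, $d\ge320$, and all constants are absolute. The first lemma is a weak form of the Wegner estimate for Gaussian perturbations (Aizenman et al., 2017). We include a short proof.

**Lemma 9.** *Let $S\in\mathrm{Sym}_d$, let $s>0$, and let $\Gamma$ be a normalized Gaussian in $\mathrm{Sym}_d$. With probability at least $1-Ce^{-cd}$, the matrix $S+s\Gamma$ is $cs$-spread.*

**Proof.** Put $w=\delta^2s/80$. Fix $x\in\mathbb R$ and let $\varphi(y)=\arctan((y-x)/w)$. Let $\lambda_a$ be the eigenvalues of $S+s\Gamma$, and let $n_x$ count those within $2w$ of $x$. Gaussian integration by parts gives
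$$\mathbb E\operatorname{tr}\big(\Gamma\varphi(S+s\Gamma)\big)=\frac sd\,\mathbb E\sum_{a\le b}\frac{\varphi(\lambda_a)-\varphi(\lambda_b)}{\lambda_a-\lambda_b},$$
where the quotient means $\varphi'$ at equal eigenvalues. The left side is at most $\frac\pi2\sqrt d\,\mathbb E\|\Gamma\|_F\le2d$. All quotients are nonnegative, and at least $n_x^2/2$ of them are at least $1/(5w)$. Thus $\mathbb En_x^2\le20d^2w/s$, and $\mathbb En_x\le\delta d/2$.

Let $\psi$ equal $1$ on $[x-w,x+w]$, vanish outside $[x-2w,x+2w]$, and be linear in between. Then $\operatorname{tr}\psi(S+s\Gamma)$ has mean at most $\delta d/2$. By the Hoffman–Wielandt inequality, it is an $(s/w)$-Lipschitz function of the standard Gaussian $\sqrt d\,\Gamma$. Gaussian concentration shows that $[x-w,x+w]$ contains more than $\delta d$ eigenvalues with probability at most $e^{-cd^2}$.

Take a union bound over the at most $Cd$ points $x\in w\mathbb Z$ within distance $Cs+w$ of the spectrum of $S$. When $\|\Gamma\|\le C$, the intervals around all other points of $w\mathbb Z$ contain no eigenvalues. Every interval of length $w$ lies in $[x-w,x+w]$ for some $x\in w\mathbb Z$, so $S+s\Gamma$ is $(w/2)$-spread. ∎

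**Lemma 10.** *Let $S$ be $\tau$-spread and $0<\varepsilon<1$. Let $\mathcal P$ be the set of rank $r$ orthogonal projections $P$ on $\mathbb C^d$ with $\|[P,S]\|_F\le\varepsilon\tau\sqrt r$. Then $\mathcal P$ contains an $8\varepsilon\sqrt r$-net in Frobenius norm of size at most $\big(d\,(3/\varepsilon)^{2\delta d}\big)^r$.*

**Proof.** Fix an ordered eigenbasis of $S$. At most $d$ subspaces of $\mathbb C^d$ are spanned by $\lfloor\delta d\rfloor$ consecutive basis vectors. Let $\mathcal V$ be a union of $\varepsilon$-nets of their unit balls, with $|\mathcal V|\le d(3/\varepsilon)^{2\delta d}$.

Given $P\in\mathcal P$, choose an orthonormal basis $u_1,\dots,u_r$ of its range with $PSu_i=\mu_iu_i$. Then
$$\sum_i|(S-\mu_i)u_i|^2=\|(I-P)SP\|_F^2\le\varepsilon^2\tau^2r .$$
The component of $u_i$ outside the spectral subspace of $[\mu_i-\tau,\mu_i+\tau]$ has norm at most $|(S-\mu_i)u_i|/\tau$. That spectral subspace lies in one of the subspaces above. Hence there are $v_i\in\mathcal V$ with $\sum_i|u_i-v_i|^2\le4\varepsilon^2r$.

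If $P$ and $P'$ yield the same tuple $(v_i)$, their bases are within Frobenius distance $4\varepsilon\sqrt r$, so $\|P-P'\|_F\le8\varepsilon\sqrt r$. Keep one projection for each tuple that occurs. ∎

**Lemma 11.** *Let $P$ be an orthogonal projection on $\mathbb C^d$ of rank $1\le r\le d/2$, and let $\Omega$ be a normalized Gaussian real skew-symmetric matrix. For every fixed $Z\in\mathbb C^{d\times d}$ and $0<t\le1/20$,*
$$\mathbb P\big(\|Z+[P,\Omega]\|_F\le t\sqrt r\big)\le(20t)^{rd/8}.$$

**Proof.** The real-linear map $\Omega\mapsto[P,\Omega]$ has norm at most $1$. Its rank is at most $2rd$, because its value is determined by $(I-P)\Omega P$.

Let $\tilde\Omega=\sqrt d\,\Omega$, whose off-diagonal entries have variance $1/2$. For complex unit vectors $u,v$, we have $\mathbb E|\tilde\Omega v|^2=(d-1)/2$. Lagrange's identity gives
$$\mathbb E|u^*\tilde\Omega v|^2=\tfrac12\sum_{a<b}|\bar u_av_b-\bar u_bv_a|^2\le\tfrac12 .$$
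The squared singular values of the map therefore sum to
$$\mathbb E\|[P,\tilde\Omega]\|_F^2=2\,\mathbb E\|\tilde\Omega P\|_F^2-2\,\mathbb E\|P\tilde\Omega P\|_F^2\ge r(d-1-r)\ge rd/4 .$$
If $k$ singular values are at least $1/4$, then $rd/4\le k+2rd/16$, so $k\ge rd/8$.

On the event in question, the corresponding $k$ standard Gaussian coordinates of $\tilde\Omega$ lie in a fixed ball of radius $R=4t\sqrt{rd}$. Bounding the Gaussian density by its maximum, this has probability at most $(eR^2/k)^{k/2}\le(20t)^k$. ∎

The last lemma is the Cheeger inequality of Hastings (2007), adapted to Hermitian matrices.

**Lemma 12.** *Let $T_1,T_2$ be Hermitian with norms at most $\Lambda$. Suppose that $\sum_j\|[P,T_j]\|_F^2\ge h\operatorname{rank}P$ for every complex orthogonal projection of rank at most $d/2$. Then every traceless $Z$ satisfies*
$$\sum_j\|[Z,T_j]\|_F^2\ge\frac{h^2}{8\Lambda^2}\|Z\|_F^2 .$$

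**Proof.** Both sides add over the Hermitian and anti-Hermitian parts of $Z$, so we may take $Z$ Hermitian. Work in its eigenbasis, with eigenvalues $z_a$. Put $w_{ab}=\sum_j|(T_j)_{ab}|^2$ and $\mathcal E(f)=\sum_{a,b}w_{ab}(f_a-f_b)^2$. The left side equals $\mathcal E(z)$, and $\sum_bw_{ab}\le2\Lambda^2$.

Let $f\ge0$ have at most $d/2$ nonzero entries. Apply the hypothesis to the coordinate projections onto $\{a:f_a^2>s\}$, and integrate over $s>0$. With the Cauchy–Schwarz inequality, this gives
$$h|f|^2\le\sum_{a,b}w_{ab}|f_a^2-f_b^2|\le\mathcal E(f)^{1/2}\big(8\Lambda^2|f|^2\big)^{1/2}.$$
Now take $f^\pm=(z-m)_\pm$, where $m$ is a median of $z$. We have $\mathcal E(z)\ge\mathcal E(f^+)+\mathcal E(f^-)$. Since $\sum_az_a=0$, we also have $|f^+|^2+|f^-|^2\ge|z|^2$. The claim follows. ∎
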